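\documentclass{article}

\usepackage{amsthm, amsmath, amssymb, bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\nb}{{\bm{n}}}
\newcommand{\eps}{\epsilon}
\newcommand{\sF}{{\mathcal F}}
\newcommand{\sS}{{\mathcal S}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\Rhat}{\widehat{R}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\Hhat}{\widehat{H}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\chat}{\widehat{c}}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\nuhat}{\widehat{\nu}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof of Consistency for Multiclass Anomaly Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns classification when the test data contain a class that is
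absent from the training data, and all class proportions are unknown.
Sanderson and Scott proved that an empirical risk minimizer with estimated
proportions is consistent for this problem. Their proof imports a canonical
decomposition of one distribution with respect to another, a variational
formula for the weight in that decomposition, and a consistency theorem for an
estimator of the weight. We prove the same theorem, for the same rule, without
importing any of these. The proportion estimator is read as a test of an
inequality between measures. A true inequality passes because confidence bands
are valid, and a false one fails on a single set. The only statistical tools
are the VC inequality and the weak law of large numbers.
\end{abstract}

\section{Introduction}

This note revisits multiclass anomaly rejection (MCAR), the domain adaptation
problem in which a classifier must label instances of the known classes and
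reject instances of a class it has never been shown. Our aim is a short and
complete proof of the consistency theorem of \citet[Thm.~1]{sanderson14}.

We first describe the data. Let $P_1, \ldots, P_M$, $M \ge 2$, be
class-conditional distributions on a measurable space $\sX$. Test instances
follow the mixture
\begin{equation}
\label{eqn:mix}
P_0 = \sum_{i=1}^M \pi_i P_i,
\end{equation}
where the probability vector $(\pi_1, \ldots, \pi_M)$ is unknown. For each
$0 \le i < M$ the learner receives an iid sample of size $n_i$ from $P_i$, with
empirical distribution $\Phat_i$. No sample from the anomaly class $P_M$ is
available. The task is to approach the Bayes risk of the test distribution as
$\nb = (n_0, \ldots, n_{M-1}) \to \infty$, meaning $\min_i n_i \to \infty$.

Sanderson and Scott estimate $\pi_1, \ldots, \pi_{M-1}$ with the estimator
$\nuhat$ of \citet{blanchard10}, and then minimize a plug-in estimate of the
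risk. The difficulty lies in the proportions, and for these their proof relies
on three results from that earlier paper:
\begin{enumerate}
\item[(i)] a distribution $F \ne H$ decomposes uniquely as
$(1-\nu^*) G + \nu^* H$ with $G$ irreducible with respect to $H$;
\item[(ii)] the weight $\nu^*$ equals $\inf_S F(S)/H(S)$, the slope of an
optimal ROC at its right endpoint;
\item[(iii)] $\nuhat$, a penalized empirical version of this infimum, converges
to $\nu^*$.
\end{enumerate}
They then bound the error of the risk estimate, with one analysis for the
observed classes and another for the unobserved class.

The contribution of this note is a proof that omits (i) and (ii), replaces
(iii) by a direct argument of a few lines, and handles the risk in one step.
The rule is unchanged and no hypothesis is added. In fact the identifiability
assumption can be weakened at no cost.

The technical point is that the limit of $\nuhat$ does not have to be
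constructed or characterized. We fix a number $t$ and ask only whether
$\nuhat \ge t$. Once denominators are cleared, this event is a system of linear
inequalities, the sample version of ``$t P_i(S) \le P_0(S)$ for all $S$.''
Irreducibility says directly that the population version holds if and only if
$t \le \pi_i$. Thus the assumption and the estimator are linked without passing
through $\nu^*$, and no ratio has to be approximated.

\section{Related Work}

The theorem, the rule, and the plan of first estimating the proportions and
then analyzing empirical risk minimization (ERM) are due to
\citet{sanderson14}. \citet{scott13} follow a similar plan for label noise. The
closest argument to ours is the analysis of $\nuhat$ by \citet{blanchard10}. We
keep two of its ingredients, namely simultaneous VC bands, which make $\nuhat$
a one-sided confidence bound, and approximation of a fixed set from within the
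VC classes. What we remove is the population theory to which those ingredients
were attached.

The other ideas also have precedents. \citet{genovese04} bound a mixing weight
by means of a confidence band. \citet{patra16} and \citet{ramaswamy16} treat the
weight as the endpoint of an interval of feasible values, and build different
estimators from this view. We apply that view to $\nuhat$ itself. The way we
group the terms of the risk is familiar from learning with positive and
unlabeled data \citep{plessis15}, and appears for several classes in
\citet{zhang20}. The final ERM comparison is classical
\citep[Lemma~8.2]{devroye96}.

Later work on this model establishes different statements. The guarantees of
\citet{zhang20} concern a surrogate risk formed with the true proportions.
\citet{garg22}, who call the model open set label shift, study identifiability,
bound the error of other proportion estimates, and prove convergence of a
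classifier for linear models in a Gaussian setting. \citet{scott15} and
\citet{blanchard16} obtain a rate for $\nuhat$ under stronger assumptions. We
know of no proof of the theorem considered here other than the original one.

\section{Mixture Proportion Estimation}
\label{sec:mpe}

We begin with the VC inequality \citep{vapnik71}, which enters the definition
of $\nuhat$. Let $\sS$ be a class of measurable sets of VC dimension at most
$V$, let $\Phat$ be the empirical distribution of $n$ iid draws from $P$, and
let $0 < \delta \le 1$. Then with probability at least
$1 - \delta$,\footnote{As is customary in VC theory, suprema over classes and
the risks of learned classifiers are taken to be measurable.}
\begin{equation}
\label{eqn:vc}
\sup_{S \in \sS} |\Phat(S) - P(S)| \le \eps(V, n, \delta)
:= 3 \sqrt{\frac{V \log (n+1) + \log (2/\delta)}{n}}.
\end{equation}
Appendix~\ref{app:vc} recalls the textbook proof so that the constant can be
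checked.

The estimator of \citet{blanchard10}, in the form given by
\citet[Sec.~6]{blanchard16}, is built from classes of sets
$\sS_1, \sS_2, \ldots$ of finite VC dimensions $d_1, d_2, \ldots$ such that
\begin{equation}
\label{eqn:dense}
\inf_{j \ge 1} \, \inf_{S \in \sS_j} P(S \triangle A) = 0
\quad \text{for every distribution $P$ and measurable set $A$.}
\end{equation}
Put $\eps_j(n) := \eps(d_j, n, 1/(n j^2))$. Given the empirical distributions
$\Fhat$ and $\Hhat$ of iid samples of sizes $m$ and $n$ from distributions $F$
and $H$, the estimator is
$$
\nuhat = \nuhat(\Fhat, \Hhat) := \inf_{j \ge 1} \, \inf_{S \in \sS_j}
\frac{\Fhat(S) + \eps_j(m)}{(\Hhat(S) - \eps_j(n))_+},
$$
where a ratio with zero denominator is $+\infty$.

Write $tH \le F$ if $tH(A) \le F(A)$ for every measurable $A$. The next result
says that comparing $\nuhat$ with $t$ is a consistent test of this relation.

\begin{prop}
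\label{prop:test}
Fix distributions $F$, $H$ and a number $t \ge 0$. As $\min\{m,n\} \to \infty$,
$\Pr(\nuhat \ge t)$ tends to $1$ if $tH \le F$, and tends to $0$ otherwise.
\end{prop}
\begin{proof}
Clearing denominators, $\nuhat \ge t$ if and only if
\begin{equation}
\label{eqn:linear}
t \big( \Hhat(S) - \eps_j(n) \big) \le \Fhat(S) + \eps_j(m)
\end{equation}
for all $j$ and all $S \in \sS_j$. (If the denominator is zero,
\eqref{eqn:linear} holds trivially.)

Suppose $tH \le F$. Apply \eqref{eqn:vc} to both samples and every $\sS_j$.
Since $\sum_j j^{-2} < 2$, with probability at least $1 - 2/m - 2/n$ the left
side of \eqref{eqn:linear} is at most $tH(S)$ and the right side is at least
$F(S)$, for all $j$ and $S \in \sS_j$ at once. On this event $\nuhat \ge t$.

Suppose instead that $g := tH(A) - F(A) > 0$ for some $A$. By
\eqref{eqn:dense}, applied to $(F + tH)/(1+t)$, there are $j$ and $S \in \sS_j$
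with $(F + tH)(S \triangle A) < g$, and hence $tH(S) > F(S)$. For this fixed
pair $(j,S)$ the radii tend to zero, so by the law of large numbers the two
sides of \eqref{eqn:linear} converge in probability to $tH(S)$ and $F(S)$.
Therefore \eqref{eqn:linear} fails with probability tending to one.
\end{proof}

The proof uses two properties of the radii: the bands hold simultaneously with
probability tending to one, and each radius tends to zero. Any other constants
or confidence levels with these properties are covered as well.

\section{Class Proportion Estimation}
\label{sec:cpe}

We now take $F = P_0$ and $H = P_i$, and determine which values of $t$ pass the
test.

\subsection{Identifiability Conditions}

\begin{defn}
A distribution $G$ is {\em irreducible} with respect to a distribution $H$
unless $G = \gamma H + (1-\gamma) F'$ for some $\gamma \in (0,1]$ and some
distribution $F'$.
\end{defn}

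The assumption of \citet{sanderson14} is the first of the following two
conditions. Our argument uses only the second.
\begin{description}
\item[(A)] For each $i \le M$, all convex combinations of the $P_\ell$,
$\ell \ne i$, are irreducible with respect to $P_i$.
\item[(D)] For each $i < M$, the relation $t P_i \le P_0$ fails whenever
$t > \pi_i$.
\end{description}

\begin{prop}
\label{prop:ident}
{\bf (A)} implies {\bf (D)}.
\end{prop}
\begin{proof}
Suppose $t P_i \le P_0$ with $t > \pi_i$. Evaluating at $\sX$ gives $t \le 1$,
so $\gamma := (t - \pi_i)/(1 - \pi_i) \in (0,1]$, and
$$
\sum_{\ell \ne i} \frac{\pi_\ell}{1 - \pi_i} P_\ell
= \gamma P_i + \frac{P_0 - t P_i}{1 - \pi_i}.
$$
The last term is a nonnegative measure of mass $1 - \gamma$, so it is
$1-\gamma$ times a distribution. This contradicts {\bf (A)}.
\end{proof}

The converse is false. If $M = 2$ and $P_1$, $P_2$ are uniform on $[0,2]$ and
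$[0,1]$ respectively, then {\bf (A)} fails for $i = 2$, while the set $(1,2]$
shows that {\bf (D)} holds.

\subsection{Consistency of the Estimated Proportions}

For $i < M$ let $\pihat_i := \nuhat(\Phat_0, \Phat_i)$.

\begin{cor}
\label{cor:cpe}
Under {\bf (D)}, $\pihat_i \to \pi_i$ in probability as $\nb \to \infty$, for
each $i < M$.
\end{cor}
\begin{proof}
Let $\eta > 0$. The relation $t P_i \le P_0$ holds at $t = \pi_i$ by
\eqref{eqn:mix}, and fails at $t = \pi_i + \eta$ by {\bf (D)}.
Proposition~\ref{prop:test} gives
$\Pr(\pi_i \le \pihat_i < \pi_i + \eta) \to 1$.
\end{proof}

In particular, the event that some $\pihat_i$ is infinite has vanishing
probability, and the rule below may be defined arbitrarily there. One may also
truncate $\pihat_i$ at $1$, which cannot increase $|\pihat_i - \pi_i|$.

\section{Anomaly Rejection}
\label{sec:mcar}

It remains to pass from proportions to classifiers. A classifier is a
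measurable map $f : \sX \to \{1, \ldots, M\}$, where the label $M$ means
``reject.'' Its risk is $R(f) := \sum_{i=1}^M \pi_i P_i(f \ne i)$, and the Bayes
risk $R^*$ is the infimum of $R$ over all classifiers. Substituting
$\pi_M P_M = P_0 - \sum_{i=1}^{M-1} \pi_i P_i$ removes the unobserved class:
\begin{equation}
\label{eqn:risk}
R(f) = P_0(f \ne M) + \sum_{i=1}^{M-1} \pi_i c_i(f),
\qquad c_i(f) := P_i(f \ne i) - P_i(f \ne M).
\end{equation}
The plug-in estimate is
\begin{equation}
\label{eqn:riskhat}
\Rhat(f) := \Phat_0(f \ne M) + \sum_{i=1}^{M-1} \pihat_i \chat_i(f),
\qquad \chat_i(f) := \Phat_i(f \ne i) - \Phat_i(f \ne M).
\end{equation}
This is exactly the risk estimate of \citet{sanderson14}, with the two terms
containing $\pihat_i$ collected.

Let $\sF_1, \sF_2, \ldots$ be families of classifiers. Let $V_k < \infty$ be the
multiclass VC dimension of $\sF_k$, that is, the largest VC dimension among the
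$M$ classes of sets $\{ \{f \ne \ell\} : f \in \sF_k \}$, $1 \le \ell \le M$.
Given positive tolerances $\tau_k \to 0$ and indices $k(\nb)$, the rule $\fhat$
is any member of $\sF_{k(\nb)}$ with
\begin{equation}
\label{eqn:erm}
\Rhat(\fhat) \le \inf_{f \in \sF_{k(\nb)}} \Rhat(f) + \tau_{k(\nb)}.
\end{equation}

The sequence $(\sF_k)$ has the {\em universal approximation property} if, under
every joint distribution of instance and label, the infimum of the error
probability over $\sF_k$ tends to the Bayes risk as $k \to \infty$. Such a
sequence also provides classes from which to build $\nuhat$, namely
$\sS_j = \{ \{f \ne M\} : f \in \sF_j \}$. To verify \eqref{eqn:dense}, draw an
instance from $P$ and label it $1$ on $A$ and $M$ off $A$. The Bayes risk is
then zero, and the error probability of $f$ is at least
$P(\{f \ne M\} \triangle A)$. The theorem holds for this or any other choice of
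the $\sS_j$ allowed in Section~\ref{sec:mpe}.

\begin{thm}
\label{thm:main}
Assume {\bf (A)}, or only {\bf (D)}. Let $(\sF_k)$ have the universal
approximation property, and suppose that as $\nb \to \infty$,
\begin{equation}
\label{eqn:growth}
k(\nb) \to \infty \qquad \text{and} \qquad
\frac{V_{k(\nb)} \log n_i}{n_i} \to 0 \quad \text{for } 0 \le i < M.
\end{equation}
Then $R(\fhat) \to R^*$ in probability.
\end{thm}

Under {\bf (A)} this is Theorem~1 of \citet{sanderson14}. The proof, in
Appendix~\ref{app:main}, subtracts \eqref{eqn:risk} from \eqref{eqn:riskhat} and
applies Corollary~\ref{cor:cpe}.

\section{Conclusion}

Consistency for MCAR can be proved without a population theory of mixture
proportions. The identifiability assumption is a statement about the relation
$t P_i \le P_0$, the estimator tests that same relation, and the risk is affine
in the proportions with bounded coefficients. The shorter route loses no
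generality. Proposition~\ref{prop:test} shows that
$\nuhat \to \sup\{t \ge 0 : tH \le F\}$ in probability for all $F$ and $H$,
which recovers the in-probability form of the universal consistency theorem of
\citet{blanchard10}.

\section*{Appendix}

\appendix

\section{Proof of Theorem 1}
\label{app:main}

By Proposition~\ref{prop:ident} we may assume {\bf (D)}. Write $k = k(\nb)$ and
set
$$
\Delta := \max_{0 \le i < M} \ \max_{1 \le \ell \le M} \ \sup_{f \in \sF_k}
\big| (\Phat_i - P_i)(f \ne \ell) \big|,
\qquad
B := 3 \Delta + \sum_{i=1}^{M-1} |\pihat_i - \pi_i|.
$$
By \eqref{eqn:vc}, the supremum indexed by $(i,\ell)$ is at most
$\eps(V_k, n_i, 1/n_i)$ with probability at least $1 - 1/n_i$, and this bound
tends to zero by \eqref{eqn:growth}. Together with Corollary~\ref{cor:cpe},
this gives $B \to 0$ in probability.

For $f \in \sF_k$, subtracting \eqref{eqn:risk} from \eqref{eqn:riskhat} yields
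$$
\Rhat(f) - R(f) = (\Phat_0 - P_0)(f \ne M)
+ \sum_{i=1}^{M-1} \pi_i \big( \chat_i(f) - c_i(f) \big)
+ \sum_{i=1}^{M-1} (\pihat_i - \pi_i) \, \chat_i(f).
$$
Since $|\chat_i(f) - c_i(f)| \le 2\Delta$, $\sum_{i=1}^{M-1} \pi_i \le 1$ and
$|\chat_i(f)| \le 1$, we have $|\Rhat - R| \le B$ on $\sF_k$. Hence, by
\eqref{eqn:erm},
$$
R^* \le R(\fhat) \le \Rhat(\fhat) + B
\le \inf_{f \in \sF_k} R(f) + \tau_k + 2B.
$$
Because $k \to \infty$, the infimum tends to $R^*$ and $\tau_k \to 0$. The right
side therefore tends to $R^*$ in probability. \qed

\section{Proof of the VC Inequality}
\label{app:vc}

This is the standard symmetrization argument. It uses the lemma of
\citet{sauer72}: a class of VC dimension at most $V$ picks out at most
$(N+1)^V$ subsets of any $N$ points.

Let $Z$ be the supremum in \eqref{eqn:vc}. Let $X_1, \ldots, X_n$ be the sample,
$X_1', \ldots, X_n'$ an independent copy, and $\sigma_1, \ldots, \sigma_n$
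independent uniform signs. Put
$a_r(S) := {\bf 1}_S(X_r) - {\bf 1}_S(X_r') \in [-1,1]$. For $\lambda > 0$,
$$
\E\, e^{\lambda n Z}
\le \E \sup_{S \in \sS} e^{\lambda |\sum_r a_r(S)|}
= \E \sup_{S \in \sS} e^{\lambda |\sum_r \sigma_r a_r(S)|}
\le 2 (2n+1)^V e^{n \lambda^2/2}.
$$
The first step is Jensen's inequality. The second holds because exchanging
$X_r$ with $X_r'$ preserves the joint law. For the third, condition on both
samples, bound the supremum by a sum over the at most $(2n+1)^V$ distinct
vectors $a(S)$, and use $e^{|u|} \le e^u + e^{-u}$ and
$\cosh u \le e^{u^2/2}$.

Now take $\lambda = \eps = \eps(V,n,\delta)$, so that
$n\eps^2/2 \ge 2V \log(n+1) + 2\log(2/\delta)$. By Markov's inequality,
$$
\Pr(Z > \eps) \le 2 (2n+1)^V e^{-n\eps^2/2}
\le 2 \, \frac{(2n+1)^V}{(n+1)^{2V}} \cdot \frac{\delta^2}{4} \le \delta,
$$
which is \eqref{eqn:vc}. \qed

\end{document}
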